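\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\Mod}[1]{$\mathrm{(M_{#1})}$}
\newcommand{\Hyp}[1]{$\mathrm{(A_{#1})}$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\hat\beta_\Lambda(y_n)}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title[A short proof for Extreme-PLS with missing data]{A short proof for Extreme-PLS with missing data under weak dependence}
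\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Girard and Pakzad on the \emph{Extreme Partial Least Squares} (EPLS) estimator for $\alpha$-mixing data with covariates missing at random. The estimator is written in terms of conditional means, and these are all controlled by one variance bound for indicator functions. No blocking, central limit theorem or delta method is needed, and the Gaussian limit in the theorem turns out to be zero. As printed, the theorem is false on part of its parameter range, where for instance the estimator converges to the opposite of the true direction. We prove its conclusions, with unchanged rates, for every parameter value at which they are true, and give counterexamples for all the other values.
\end{abstract}

\maketitle

\section{Introduction}

The largest values of a response $Y$ are hard to explain by a high-dimensional covariate $X$, because few observations carry information on them. Even less information is left when the data are serially dependent and the covariates tend to go unrecorded during extreme events.

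Several methods therefore replace $X$ by a projection suited to the tail of $Y$. Those of \citet{Gardes} and \citet{APSZ} rest on tail conditional independence. Extreme-PLS (EPLS), due to \citet{BEG}, maximizes a covariance above a high threshold, and estimates the direction $\beta$ of a single-index inverse model. It has Bayesian \citep{AGL} and functional \citep{GPfun} versions; see \citet{EGS} for a survey.

\citet[Theorem~1]{GP} give rates for EPLS with missing covariates and $\alpha$-mixing observations. Their proof is the only one known to us. It goes through a joint central limit theorem for five families of tail-moments, which requires a case-by-case study of their covariances, a blocking lemma and a Lyapunov condition. It then uses the delta method, a bias bound from \citet{BEG}, and a separate argument for the zero coordinates of $\beta$.

The proof given here replaces these steps by two observations. First, the law of $(X,Y)$ given that $Y$ is large and $X^{(j)}$ is observed does not depend on $j$. The unnormalized estimator is thus a scalar multiple of $\beta$ plus an error, and normalization removes the scalar. Second, on events of vanishing probability the usual mixing variance bound improves from $O$ to $o$, by dominated convergence. The Gaussian limit is then zero, so there is no central limit theorem to prove. Apart from elementary inequalities, we use only the definition of $\alpha$-mixing and two textbook facts on regular variation.

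Several ingredients come from earlier work. Bounding indicator functions and integrating over their level, as in Lemma~\ref{lem-rare}, is the method of \citet[proof of Proposition~3.2]{DM}, in the line of \citet{Rio}. Karamata's theorem and H\"older's inequality are applied to tail-moments as in \citet{BEG} and \citet{GP}. That each weighted tail-moment aligns with $\beta$ by itself is observed, for independent data without a mask, in \citet{GPfun}. The Markov chain in our last counterexample is of the type used by \citet{DMR}.

The theorem cannot be proved verbatim, since its hypotheses omit a sign condition and, for its first assertion, a moment condition. We show that both are necessary, so that imposing them loses no parameter value at which the theorem is true.

Section~\ref{sec-epls} recalls EPLS, and Section~\ref{sec-frame} sets out the model and the estimator. Section~\ref{sec-asymp} states the main results and Section~\ref{sec-counter} the counterexamples. All proofs are in the Appendix, where Sections~\ref{sub-prelim} and~\ref{sub-main} contain the whole proof of the theorem.

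\section{EPLS and conditional means}\label{sec-epls}

At a threshold $y$, the EPLS direction maximizes the covariance of $w^\top X$ and $Y$ given $Y\ge y$ over unit vectors $w\in\R^p$. By the Cauchy--Schwarz inequality, it is obtained by normalizing
\[
\E(YX\mid Y\ge y)-\E(Y\mid Y\ge y)\,\E(X\mid Y\ge y).
\]
We write $\bar F(y)=\p(Y\ge y)$ and $m_Z(y)=\E(Z\one_{\{Y\ge y\}})$. A hat denotes the empirical version based on $n$ observations. In particular, $\hP$ is the empirical measure and $\hE(Z\mid B)=\hE(Z\one_B)/\hP(B)$ is the average of $Z$ over the observations falling in $B$.

\section{Statistical framework}\label{sec-frame}

The setting is that of \citet{GP}. A positive measurable function $\varphi$ belongs to $RV_\mu$ if $\varphi(ty)/\varphi(y)\to t^\mu$ as $y\to\infty$, for each $t>0$.

\medskip\noindent{\bf Model and tail conditions.}
\begin{itemize}
\item[\Mod1] $X=g(Y)\beta+\varepsilon$, where $\beta\in\R^p$ and $\|\beta\|=1$.
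\item[\Hyp1] $Y$ has a density $f\in RV_{-1/\gamma-1}$, where $0<\gamma<1$.
\item[\Hyp2] $g\in RV_\kappa$ for some $\kappa>0$.
\item[\Hyp3] $\E\|\varepsilon\|^q<\infty$ for some $q\in(1,\infty)$.
\end{itemize}
The noise need not be centered or independent of $Y$.

\medskip\noindent{\bf Missing data framework.}
The coordinate $X^{(j)}$ is observed when $\Lambda^{(j)}=1$. The mask $\Lambda\in\{0,1\}^p$ is missing at random \citep{Rubin}:
\begin{itemize}
\item[\Hyp4] Given $(X,Y)$, the $\Lambda^{(j)}$ are independent Bernoulli variables with means $c_j\lambda(Y)$, where $c_j>0$, $\lambda\in RV_\tau$ and $\tau<0$.
\end{itemize}
In \citet{GP}, the requirement that the mask depend on $Y$ and not on $X$ is made in the sentence introducing \Hyp4. Its role is discussed in Remark~\ref{rem-mar}.

\medskip\noindent{\bf Serial dependence.}
Let $W_1,W_2,\dots$ be distributed as $W=(X,Y,\Lambda,\varepsilon)$. For $k\ge1$, let $\alpha(k)$ be the supremum of $|\p(A\cap A')-\p(A)\p(A')|$ over $m\ge1$, $A\in\sigma(W_i:i\le m)$ and $A'\in\sigma(W_i:i\ge m+k)$. Set $\alpha(0)=1$.
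\begin{itemize}
\item[\Mod2] $(W_i)$ is strictly stationary and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.
\end{itemize}
The original assumption also asks for block lengths $1\ll\ell_n\ll L_n\ll n$ with $n\alpha(\ell_n)\ll L_n$. We do not use them, and they always exist: take $\ell_n=\lceil n^{1/2}\rceil$ and $L_n=\lceil n\max\{\alpha(\ell_n),n^{-1/2}\}^{1/2}\rceil$.

\medskip\noindent{\bf Inference.}
Let $y_n\to\infty$ be deterministic. Put $B_0=\{Y\ge y_n\}$ and $B_j=B_0\cap\{\Lambda^{(j)}=1\}$ for $1\le j\le p$. The estimator is $\hb=\hat v/\|\hat v\|$, where, with all tail-moments taken at $y_n$,
\begin{equation}\label{eq-v}
\begin{aligned}
\hat v^{(j)}&:=\big(\hat{\bar F}\,\hat m_{Y\Lambda^{(j)}X^{(j)}}-\hat m_Y\,\hat m_{\Lambda^{(j)}X^{(j)}}\big)\big/\hat m_{\Lambda^{(j)}}\\
&\phantom{:}=\hP(B_0)\big\{\hE(YX^{(j)}\mid B_j)-\hE(Y\mid B_0)\,\hE(X^{(j)}\mid B_j)\big\}.
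\end{aligned}
\end{equation}
We set $\hb=0$ if a denominator vanishes.

\section{Asymptotic properties of the estimator}\label{sec-asymp}

Throughout, $r=2+\delta$, $\theta_0=1+\frac{\delta}{2+\delta}=2-\frac2r$ and $\zeta=\frac1\gamma-\tau$, so that $\lambda\bar F\in RV_{-\zeta}$. The rates are
\[
a_n(\theta)=n^{1/2}(\lambda\bar F)^{\theta/2}(y_n),\qquad a_n=a_n(\theta_0),\qquad b_n=g(y_n)\bar F^{1/q}(y_n).
\]
Besides the framework above and $a_n(\theta)\to\infty$, \citet[Theorem~1]{GP} assume
\begin{equation}\label{H}\tag{H}
\begin{gathered}
1<\gamma\min\{2\kappa+2q+\tau;\ q\kappa+2\tau;\ q\kappa/2+\tau\},\\
\gamma\max\big\{\tfrac{q\kappa}{q-1}+\tau;\ \tfrac{q(\kappa+1)}{q-1}+2\tau;\ \tfrac{q}{q-r}+\tau;\ r\kappa+\tau+1;\ 2\kappa+\tau+2;\ \kappa+1;\ r\big\}<1,
\end{gathered}
\end{equation}
together with, in the case $\theta=\theta_0$,
\begin{equation}\label{Hp}\tag{H$'$}
\gamma\max\big\{r(\kappa+1)+\tau;\ \tfrac{qr}{q-r}+\tau\big\}<1.
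\end{equation}
Their two assertions are the following.
\begin{itemize}
\item[(I)] For $\theta>\theta_0$, $\min\{a_n(\theta),b_n\}(\hb-\beta)\to0$ in probability.
\item[(II)] If $a_n\ll b_n$ and $a_n\ll b_n\lambda^{1/q}(y_n)$, then a subsequence of $a_n(\hb-\beta)$ converges in distribution to the componentwise product $\beta\odot G$, for some centered Gaussian vector $G$.
\end{itemize}
We derive both from one expansion.

\begin{Prop}\label{prop-main}
Assume \Mod1, \Mod2 and \Hyp1--\Hyp4, with $\kappa+1<\zeta<q\kappa$, $\kappa+\tau\ne0$ and $\liminf a_n>0$. If $\nu\in(0,1]$ satisfies $\nu(1-1/r)<1-(\kappa+1)/\zeta$, then
\[
\hb=\sign(\kappa+\tau)\,\beta+o_\p(a_n^{-\nu}+b_n^{-1}).
\]
\end{Prop}

\begin{Theo}\label{theo-main}
Assume \Mod1, \Mod2, \Hyp1--\Hyp4, $1<\gamma(q\kappa+\tau)$ and
\begin{equation}\label{C}\tag{C}
\kappa+\tau>0,\qquad \gamma\big(r(\kappa+1)+\tau\big)\le1.
\end{equation}
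Then \textup{(I)} holds. If the last inequality is strict, as it is under \eqref{Hp}, then
\begin{equation}\label{eq-end}
\min\{a_n,b_n\}\big(\hb-\beta\big)\xrightarrow{\ \p\ }0.
\end{equation}
In that case \textup{(II)} holds along the whole sequence, with $G=0$.
\end{Theo}

The inequality $1<\gamma(q\kappa+\tau)$ follows from \eqref{H}, and the rest of \eqref{H} is not needed. By \eqref{eq-end}, zero is the only possible limit in (II), and the two rate conditions there can be relaxed to $a_n=O(b_n)$.

\section{Illustration on counterexamples}\label{sec-counter}

Condition \eqref{C} describes exactly the parameters for which the original theorem is true.

\begin{Prop}\label{prop-sharp}
Let $(\gamma,\kappa,\tau,q,\delta)$ satisfy \eqref{H} but not \eqref{C}. There exist a process satisfying \Mod1, \Mod2 and \Hyp1--\Hyp4, thresholds $y_n\to\infty$ and $\theta>\theta_0$ such that $a_n(\theta)\to\infty$ and \textup{(I)} fails. If \eqref{Hp} holds as well, they can be chosen so that \textup{(II)} also fails.
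\end{Prop}

Each half of \eqref{C} can fail under \eqref{H}. The values $(\gamma,\kappa,\tau,q,\delta)=(\frac1{10},\frac12,-1,100,1)$ satisfy \eqref{H} and \eqref{Hp}, yet $\hb\to-\beta$ by Proposition~\ref{prop-main}. The original proof treats its constant $\psi_1$ as positive, whereas it has the sign of $\kappa+\tau$. A small change to the estimator removes this restriction, see Remark~\ref{rem-fix}.

The values $(\frac15,1,-\frac12,100,2)$ satisfy \eqref{H} and violate only the second half of \eqref{C}. Here the gap is in the covariance bounds for \citet[Proposition~2]{GP}, where $X^{(j)}$ is raised to the power $2+\delta$ but its factor $Y$ is not. If \eqref{Hp} is read as a hypothesis of both assertions, then only the sign condition is missing.

\section{Appendix: Proofs}

\subsection{Preliminary results}\label{sub-prelim}

Serial dependence enters only through the first lemma.

\begin{Lem}\label{lem-rare}
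Assume \Mod2. Let the event $B$ and the real variable $Z$ be determined by $W$; both may depend on $n$. Suppose that $u_n:=\p(B)\to0$, that $N_n:=n^{1/2}u_n^{1-1/r}$ is bounded away from zero, and that $\E(|Z|^t\mid B)=O(1)$ for some $t>1$. If $\nu\in(0,1]$ satisfies $\nu(1-1/r)<1-1/t$, then
\[
\hP(B)/u_n=1+o_\p(N_n^{-\nu})\qquad\text{and}\qquad\hE(Z\mid B)=\E(Z\mid B)+o_\p(N_n^{-\nu}).
\]
\end{Lem}

\begin{proof}
Let $A\subset B$ be determined by $W$, and put $x=\p(A\mid B)$. The covariance of $\one_A(W_i)$ and $\one_A(W_{i+k})$ is at most $\min\{\alpha(k),\p(A)\}$. Hence
\[
\var\hP(A)\le\frac2n\sum_{k\ge0}\min\{\alpha(k),\p(A)\}\le\frac{\eta_n^2}{n}\,\p(A)^{2/r},
\qquad \eta_n^2:=2\sum_{k\ge0}\min\{\alpha(k),u_n\}^{1-2/r}.
\]
By \Mod2 and dominated convergence, $\eta_n\to0$. We also have $\E|\hP(A)-\p(A)|\le2\p(A)$, so
\[
u_n^{-1}\,\E|\hP(A)-\p(A)|\le\min\big\{2x,\ (\eta_n/N_n)\,x^{1/r}\big\}\le2(\eta_n/N_n)^\nu x^{\omega},
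\]
where $\omega=1-\nu(1-1/r)>1/t$.

Treating positive and negative parts separately, we may assume $Z\ge0$. Take $A=B\cap\{Z>z\}$, for which $x\le\min\{1,Cz^{-t}\}$ by Markov's inequality. Integration over $z>0$ gives
\[
\E\big|u_n^{-1}\hE(Z\one_B)-\E(Z\mid B)\big|\le2(\eta_n/N_n)^\nu\int_0^\infty\min\{1,Cz^{-t}\}^\omega\,dz=o(N_n^{-\nu}).
\]
The case $Z=1$ is the first claim. Dividing by it gives the second, because $\E(Z\mid B)$ and $N_n^{-\nu}$ are bounded.
\end{proof}

We use two facts on $\varphi\in RV_\mu$ as $y\to\infty$ \citep[Theorem~1.5.3 and Proposition~1.5.10]{BGT}. If $\mu<0$, then $\sup_{x\ge y}\varphi(x)\sim\varphi(y)$. If $\mu<-1$, then $\int_y^\infty\varphi\sim y\varphi(y)/(-\mu-1)$. The second fact, applied to $\rho f$ and to $f$, yields
\begin{equation}\label{eq-kar}
m_{\rho(Y)}(y)\sim\frac{\rho(y)\bar F(y)}{1-\gamma\mu}\qquad\text{for }\rho\in RV_\mu,\ \mu<1/\gamma.
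\end{equation}

\begin{Lem}\label{lem-law}
Assume \Mod1, \Hyp1, \Hyp3 and \Hyp4. For $1\le j\le p$, one has $\p(B_j)\asymp(\lambda\bar F)(y_n)$, and the law $\p_*$ of $(X,Y)$ given $B_j$ does not depend on $j$. Its expectation $\E_*$ satisfies
\[
\frac{\E_*\rho(Y)}{\rho(y_n)}\to\frac{\zeta}{\zeta-\mu}\quad\text{for }\rho\in RV_\mu,\ \mu<\zeta,
\qquad\text{and}\qquad \E_*\|\varepsilon\|^q=o\big(1/\bar F(y_n)\big).
\]
\end{Lem}

\begin{proof}
Conditioning on $(X,Y)$ gives $\p(B_j)=c_jm_{\lambda(Y)}(y_n)$ and, for a function $Z$ of $(X,Y)$,
\[
\E(Z\mid B_j)=m_{Z\lambda(Y)}(y_n)/m_{\lambda(Y)}(y_n).
\]
With \eqref{eq-kar}, this proves all the claims but the last. For $Z=\|\varepsilon\|^q$, the numerator is at most $\E(\|\varepsilon\|^q\one_{B_0})\sup_{y\ge y_n}\lambda(y)$, which is $o(\lambda(y_n))$ by dominated convergence.
\end{proof}

\subsection{Proof of main results}\label{sub-main}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
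Choose $t\in(1,\zeta/(\kappa+1))$ with $\nu(1-1/r)<1-1/t$. Since $q\kappa>\zeta>1/\gamma$, we have $b_n\to\infty$ and $1/s:=1/t-1/q>1/\zeta$. Put $U=Y/y_n$ and, for $\iota\in\{0,1\}$,
\[
Z_\iota:=\frac{U^\iota X}{g(y_n)}=\frac{U^\iota g(Y)}{g(y_n)}\,\beta+\frac{U^\iota\varepsilon}{g(y_n)}.
\]
By Lemma~\ref{lem-law}, the coefficient of $\beta$ is bounded in $L^t(\p_*)$, and its $\p_*$-mean $M_{\iota,n}$ tends to $\zeta/(\zeta-\kappa-\iota)$. By H\"older's inequality and the same lemma, the last term has $L^t(\p_*)$-norm at most
\[
(\E_*U^{\iota s})^{1/s}\,(\E_*\|\varepsilon\|^q)^{1/q}/g(y_n)=o(b_n^{-1}).
\]
Thus Lemma~\ref{lem-rare} applies to $Z_\iota^{(j)}$ and $B_j$, with $N_n\asymp a_n$, and gives
\[
\hE(Z_\iota^{(j)}\mid B_j)=M_{\iota,n}\,\beta^{(j)}+o_\p(a_n^{-\nu}+b_n^{-1}),\qquad1\le j\le p.
\]
By \eqref{eq-kar}, it also applies to $U$ and $B_0$, with a moment order in $(1,1/\gamma)$ and a small enough exponent in place of $\nu$; here $N_n\ge a_n$ eventually. Hence $\bar U_n:=\hE(U\mid B_0)\to1/(1-\gamma)$ in probability. Substituting in \eqref{eq-v},
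\begin{equation}\label{eq-T}
T_n:=\frac{\hat v}{y_ng(y_n)\hP(B_0)}=S_n\beta+o_\p(a_n^{-\nu}+b_n^{-1}),\qquad S_n:=M_{1,n}-\bar U_nM_{0,n},
\end{equation}
and
\begin{equation}\label{eq-psi}
S_n\xrightarrow{\ \p\ }\frac{\zeta}{\zeta-\kappa-1}-\frac{\zeta}{(1-\gamma)(\zeta-\kappa)}=\frac{\gamma\zeta\,(\kappa+\tau)}{(1-\gamma)(\zeta-\kappa)(\zeta-\kappa-1)}.
\end{equation}
This limit is nonzero and has the sign of $\kappa+\tau$. Since $\hb=T_n/\|T_n\|$, the result follows from the inequality $\big\|x/\|x\|-\beta\big\|\le2\|x-\beta\|$ applied to $x=T_n/S_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-main}]
The hypotheses read $\kappa+\tau>0$ and $r(\kappa+1)\le\zeta<q\kappa$. Along a subsequence where $a_n\to0$ the claims are trivial, since $\|\hb-\beta\|\le2$ and $a_n(\theta)\le a_n$ eventually. Arguing along subsequences, we may therefore assume $\liminf a_n>0$.

If $r(\kappa+1)<\zeta$, Proposition~\ref{prop-main} with $\nu=1$ gives \eqref{eq-end}, and hence (I) and (II).

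If $r(\kappa+1)=\zeta$, every $\nu\in(0,1)$ is allowed. For $\theta>\theta_0$,
\[
\min\{a_n(\theta),b_n\}\le a_n(\theta)^\nu b_n^{1-\nu}=a_n^\nu\,\varphi(y_n),
\]
where $\varphi$ is regularly varying with index at most $(1-\nu)\kappa-\nu\zeta(\theta-\theta_0)/2$. For $\nu$ close to $1$ this index is negative, so $\varphi(y_n)\to0$ and Proposition~\ref{prop-main} gives (I).
\end{proof}

\begin{rmk}\label{rem-fix}
Replace $\hE(Y\mid B_0)$ by $\hE(Y\mid B_j)$ in \eqref{eq-v}. Lemma~\ref{lem-rare} gives $\hE(U\mid B_j)=\E_*U+o_\p(a_n^{-\nu})$, so the expansion \eqref{eq-T} holds with
\[
S_n=M_{1,n}-M_{0,n}\,\E_*U\to\frac{\zeta\kappa}{(\zeta-1)(\zeta-\kappa)(\zeta-\kappa-1)}>0.
\]
Theorem~\ref{theo-main} therefore holds for this estimator whatever the value of $\kappa+\tau$.
\end{rmk}

\subsection{Construction of the counterexamples}

This part is not used in the proof of Theorem~\ref{theo-main}.

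\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
Take $p=2$, $\beta=(1,1)/\sqrt2$, $\varepsilon=0$, $c_1=c_2=1$ and
\begin{equation}\label{eq-pareto}
\bar F(y)=y^{-1/\gamma},\qquad g(y)=y^\kappa,\qquad\lambda(y)=y^\tau\qquad(y\ge1).
\end{equation}
Then $U=Y/y_n$ is Pareto with exponent $1/\gamma$ given $B_0$, and with exponent $\zeta$ given $B_1$ or $B_2$. With $T_n$ and $\bar U_n$ defined as above,
\begin{equation}\label{eq-Tj}
\sqrt2\,T_n^{(j)}=\hE(U^{\kappa+1}\mid B_j)-\bar U_n\,\hE(U^\kappa\mid B_j).
\end{equation}
From \eqref{H} we use $\gamma<1/2$ and $\max\{2(\kappa+1),r\kappa\}<\zeta<q\kappa$. Under \eqref{Hp}, only the first of the two cases below can occur.

\medskip\noindent\emph{Case 1: $\kappa+\tau\le0$.}
Take independent observations and $y_n=n^c$, with $c$ slightly below $1/(\zeta\theta_0)$. Then $a_n(\theta)\to\infty$ for $\theta$ close to $\theta_0$, and $a_n\ll b_n\lambda^{1/q}(y_n)\le b_n$. To refute (I) and (II), it is enough to show that $\hb$ is inconsistent. For $\kappa+\tau<0$ this follows from Proposition~\ref{prop-main}.

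For $\kappa+\tau=0$, the variable $(U-\frac1{1-\gamma})U^\kappa$ has, given $B_1$, a fixed law with finite positive variance. Its mean is the constant in \eqref{eq-psi}, namely zero. Put $K_j=n\hP(B_j)$, so that $K_1\to\infty$ and $K_1/K_0\to0$ in probability. Then $\bar U_n-\frac1{1-\gamma}=O_\p(K_0^{-1/2})=o_\p(K_1^{-1/2})$. By \eqref{eq-Tj} and the classical central limit theorem, applied given $K_1$, the variable $K_1^{1/2}T_n^{(1)}$ has a nondegenerate centered Gaussian limit. So the first coordinate of $\hb$ is negative with probability tending to $1/2$.

\medskip\noindent\emph{Case 2: $\zeta<r(\kappa+1)$.}
We build a process that stays for a long time at a large value of $Y$ while only one coordinate is observed.

\smallskip\noindent\emph{Thresholds.}
For $c\in(0,1)$ and $0<\sigma<\zeta(1-2/r)$, put
\[
x_n=n^{1/(\zeta+\sigma)},\qquad y_n=x_n^c,\qquad e_n=(y_n/x_n)^{\zeta-\kappa-1}.
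\]
The sequences $1/e_n$, $b_n$ and $a_n(\theta)$ are powers of $x_n$, with respective exponents
\[
(1-c)(\zeta-\kappa-1),\qquad c\big(\kappa-1/(\gamma q)\big),\qquad(\zeta+\sigma-c\zeta\theta)/2.
\]
Fix $c$ so close to $1$ that the second exceeds the first. As $\sigma\uparrow\zeta(1-2/r)$ and $\theta\downarrow\theta_0$, the third tends to $(1-c)(\zeta-\zeta/r)$, which also exceeds the first. We can thus fix $\sigma$ and $\theta>\theta_0$ such that
\begin{equation}\label{eq-en}
1\ll1/e_n\ll\min\{a_n(\theta),b_n\}\le a_n.
\end{equation}

\smallskip\noindent\emph{The process.}
Let $\pi$ be the law of $W$. Set $h(W)=Y^{-\sigma}$ if $\Lambda^{(1)}\ne\Lambda^{(2)}$, and $h(W)=1$ otherwise. Let $\tilde\pi$ have density $h/\pi(h)$ with respect to $\pi$. Take independent variables $W_1\sim\pi$, $\xi_i\sim\tilde\pi$ and $V_i$ uniform on $(0,1)$. For $i\ge2$, the chain jumps to $W_i=\xi_i$ if $V_i\le h(W_{i-1})$, and otherwise $W_i=W_{i-1}$. It is stationary because $(1-h)\pi+\pi(h)\tilde\pi=\pi$.

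To check \Mod2, start a second chain at time $m$ from an independent state of law $\pi$, and drive it by the same $(\xi_i,V_i)_{i>m}$. It is independent of $W_1,\dots,W_m$, so $\alpha(k)$ is at most the probability that the two chains have not merged after $k$ steps. For $\eta\in(0,1)$, they merge if during these steps neither visits $\{h<\eta\}$ and some $V_i\le\eta$. Each chain visits that set with probability at most
\[
\pi(h<\eta)+k\,\pi(h)\,\tilde\pi(h<\eta)\le(1+k\eta)\,\pi(h<\eta)\le C(1+k\eta)\,\eta^{\zeta/\sigma}.
\]
Hence $\alpha(k)\le2C(1+k\eta)\eta^{\zeta/\sigma}+\exp(-k\eta)$. The choice $\eta=(\log k)^2/k$ gives $\alpha(k)\le k^{-\zeta/\sigma+o(1)}$, and \Mod2 follows from $\sigma<\zeta(1-2/r)$.

\smallskip\noindent\emph{What \textup{(I)} would imply.}
Put $u_n=\p(B_1)=\p(B_2)\asymp y_n^{-\zeta}$ and
\[
D_n=\sum_{i=1}^n\big(\Lambda_i^{(1)}-\Lambda_i^{(2)}\big)Y_i^{\kappa+1}\one_{\{Y_i\ge y_n\}}.
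\]
Since $r\kappa<\zeta$, Lemma~\ref{lem-rare} applies to $U^\kappa$ and $B_j$ with $\nu=1$. Moreover, $\bar U_n=O_\p(1)$ as before, and $\hE(U^{\kappa+1}\one_{B_j})/u_n$ has bounded mean. Thus \eqref{eq-Tj} gives $\|T_n\|=O_\p(1)$ and
\[
\sqrt2\,\big(T_n^{(1)}-T_n^{(2)}\big)=\frac{D_n}{nu_ny_n^{\kappa+1}}+o_\p(a_n^{-1}).
\]
Under (I), the left-hand side would be $o_\p(e_n)$, by \eqref{eq-en} and $\beta^{(1)}=\beta^{(2)}$. We would then have
\begin{equation}\label{eq-D}
D_n=o_\p(nu_ny_n^{\kappa+1}e_n)=o_\p(x_n^{\sigma+\kappa+1}).
\end{equation}

\smallskip\noindent\emph{Contradiction.}
The sojourns between consecutive jumps are independent and identically distributed. Each has a state $w\sim\tilde\pi$ and a geometric length with parameter $h(w)$, so the mean length is $1/\pi(h)$. By the law of large numbers, the first $\lfloor n\pi(h)/2\rfloor$ of them end before time $n$ with probability tending to one.

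Call a sojourn \emph{long} if $Y\ge x_n$, $\Lambda^{(1)}\ne\Lambda^{(2)}$ and its length is at least $x_n^\sigma$. This has probability at least
\[
\tilde\pi\big(Y\ge x_n,\ \Lambda^{(1)}\ne\Lambda^{(2)}\big)\,(1-x_n^{-\sigma})^{x_n^\sigma}\asymp x_n^{-\zeta-\sigma}=1/n.
\]
The event $E_n$ that the first long sojourn ends before time $n$ therefore has $\liminf\p(E_n)>0$. Exchanging $\Lambda^{(1)}$ and $\Lambda^{(2)}$ on this sojourn preserves the law of the process, and on $E_n$ it changes $D_n$ by at least $2x_n^{\sigma+\kappa+1}$. Hence $\p(|D_n|\ge x_n^{\sigma+\kappa+1})\ge\p(E_n)/2$, which contradicts \eqref{eq-D}.
\end{proof}

\begin{rmk}\label{rem-mar}
Suppose that \Hyp4 prescribed only the law of $\Lambda$ given $Y$, so that the data need not be missing at random. The law of $Y$ given $B_j$ is unchanged, and
\[
\E(\|\varepsilon\|^q\mid B_j)\le\E(\|\varepsilon\|^q\one_{B_0})/\p(B_j)=o\big(1/(\lambda\bar F)(y_n)\big).
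\]
The proofs of Section~\ref{sub-main} then hold with $b_n\lambda^{1/q}(y_n)$ in place of $b_n$, which still gives (II).

Assertion (I), however, needs the missing-at-random hypothesis. Take independent observations from \eqref{eq-pareto} with $y_n=\log n$, $\beta=(1,0)$ and $\varepsilon=(0,\Lambda^{(2)}Y^{\kappa'})$, where $1/\gamma<q\kappa'<\zeta$ and $\kappa'\ne-\tau$. Then \Hyp3 holds. By Lemma~\ref{lem-rare}, $y_n^{\kappa-\kappa'}T_n^{(2)}$ tends in probability to the nonzero constant \eqref{eq-psi} with $\kappa'$ in place of $\kappa$. Since $b_ny_n^{\kappa'-\kappa}\to\infty$ and $b_n\ll a_n(\theta)$, (I) fails.
\end{rmk}

\begin{thebibliography}{99}

\bibitem[Aghbalou et~al.(2024)]{APSZ}
Aghbalou, A., F.~Portier, A.~Sabourin, and C.~Zhou (2024). Tail inverse regression: dimension reduction for prediction of extremes. \emph{Bernoulli} 30. arXiv:2108.01432.

\bibitem[Arbel et~al.(2024)]{AGL}
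Arbel, J., S.~Girard, and H.~Lorenzo (2024). Shrinkage for extreme partial least-squares. arXiv:2403.09503.

\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.~H., C.~M. Goldie, and J.~L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bousebata et~al.(2023)]{BEG}
Bousebata, M., G.~Enjolras, and S.~Girard (2023). Extreme partial least-squares. \emph{Journal of Multivariate Analysis} 194, 105101.

\bibitem[Dedecker and Merlev\`ede(2017)]{DM}
Dedecker, J. and F.~Merlev\`ede (2017). Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. \emph{Bernoulli} 23. Numbering as in arXiv:1503.00113.

\bibitem[Doukhan et~al.(1994)]{DMR}
Doukhan, P., P.~Massart, and E.~Rio (1994). The functional central limit theorem for strongly mixing processes. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques} 30, 63--82.

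\bibitem[Engelke et~al.(2026)]{EGS}
Engelke, S., N.~Gnecco, and A.~Sabourin (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

\bibitem[Gardes(2018)]{Gardes}
Gardes, L. (2018). Tail dimension reduction for extreme quantile estimation. \emph{Extremes} 21, 57--95.

\bibitem[Girard and Pakzad(2024)]{GPfun}
Girard, S. and C.~Pakzad (2024). Functional Extreme-PLS. arXiv:2410.05517.

\bibitem[Girard and Pakzad(2025)]{GP}
Girard, S. and C.~Pakzad (2025). Extreme-PLS with missing data under weak dependence. arXiv:2511.11338.

\bibitem[Rio(1993)]{Rio}
Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques} 29, 587--597.

\bibitem[Rubin(1976)]{Rubin}
Rubin, D.~B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.

\end{thebibliography}

\end{document}
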